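# The Memory Cost of Gaussian Process Prediction With Mobile Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine, up to absolute constants, how many bits a mobile sensor network must carry between sampling times to reproduce the full-data Gaussian process prediction with root-mean-square error $\epsilon$. We consider $N$ agents in a convex planar region, noisy readings, and a known squared exponential covariance with temporal length scale $\sigma_t$. Let $L=\log(1/\epsilon)$, and let $\epsilon\to0$ with the model fixed. We first show that keeping truncated observations, each quantized separately, costs $\Theta(L^2)$ bits. We then construct a predictor that uses $O((N\sigma_t)^{4/3}L^{5/3})$ bits on every trajectory, and we prove that no predictor can do better, even when the sampling positions are uniformly random. For agents confined to a fixed finite set of at least $N$ stations, the optimum falls to $\Theta(N\sigma_tL^{3/2})$. The dominant cost of mobility is thus remembering where the agents have been. Only stored state is counted, and computation is unrestricted.**

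***Index Terms*—Gaussian processes, lower bounds, memory complexity, mobile sensor networks.**

## I. Introduction

A robotic network that monitors a changing field for a long time collects more data than it can keep. Under a Gaussian process model, however, the optimal prediction generally depends on all of these data. Xu, Choi, and Oh [1] addressed this conflict by truncation: the network predicts from its last $\eta$ sampling times. They bounded the resulting error under conditions on the correlations of the discarded data. They also chose $\eta$ by averaging the prediction error over random sampling positions and prediction points. In this paper, we ask how far *any* fixed-memory method can improve on truncation.

Many such methods exist. Sparse online regression maintains a dictionary of representative points [2], [3]. The squared exponential covariance has state-space approximations [4], and spatiotemporal Kalman filters have been developed for changing sampling locations [5] and with spatial inducing points [6]. Low-rank cross-covariances were used for fast conditioning in [7]. The closest lower bounds known to us concern other questions. In [8], the truncation radius of a banded approximation to the kernel matrix is bounded from below. In [9] and [10], describing a linear system with an exponentially decaying impulse response is shown to take order $\log^2(1/\epsilon)$ bits. We know of no earlier lower bound that covers all recursive predictors for moving sensors.

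The contribution of this paper is a set of matching bounds for the squared exponential model of [1]. As $\epsilon\to0$, with $L=\log(1/\epsilon)$, they are as follows.

| Predictor and sampling positions | Bits |
|---|---|
| Truncation with separately quantized samples, arbitrary positions | $\Theta(L^2)$ |
| **Best predictor, arbitrary or uniformly random positions** | $\Theta\big((N\sigma_t)^{4/3}L^{5/3}\big)$ |
| Best predictor, a fixed finite set of at least $N$ stations | $\Theta(N\sigma_tL^{3/2})$ |

The second row is the main result. It says that $B$ bits can reduce the excess mean square error to $\exp(-\Theta(B^{3/5}))$ and no further, whereas truncation achieves $\exp(-\Theta(B^{1/2}))$. The constants in the last two rows are absolute. In particular, they do not depend on the signal-to-noise ratio or on the size of the region.

This paper is organized as follows. Section II defines the model, and Section III finds the cost of truncation. Section IV gives the optimal bounds. Longer proofs are in the appendices.

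We use natural logarithms and write $\mathrm i=\sqrt{-1}$. The $j$th largest singular value of a matrix is $\mathrm{sv}_j$, and $\|\cdot\|_F$ is the Frobenius norm. Asymptotic notation refers to $\epsilon\to0$. Its constants may depend on the model unless they are called absolute, but they never depend on the trajectory or the time.

## II. Preliminaries

### A. Gaussian Processes and Mobile Sensor Networks

Let $\mathcal Q\subset\mathbb R^2$ be compact and convex with nonempty interior. After rescaling space and amplitude, the field $z$ of [1] is a zero-mean Gaussian process with covariance

$$\mathcal K\big((\mathbf s,t),(\mathbf s',t')\big)=e^{-\|\mathbf s-\mathbf s'\|^2/2-\tau(t-t')^2},\qquad \tau=\frac1{2\sigma_t^2}.$$

At each time $k=1,2,\dots$, the $N$ agents occupy positions $\mathbf q(k)\in\mathcal Q^N$. They take readings $\mathbf y_k$ of $z$ with independent noise of variance $\sigma_w^2>0$. As in [1], the trajectory does not depend on the readings. At time $k$, a sample taken at time $t$ has *age* $k-t$.

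By summing rows, the covariance matrix $\mathbf C$ of any set of readings satisfies

$$\sigma_w^2\mathbf I\preceq\mathbf C\preceq\Lambda\mathbf I,\qquad \Lambda=\sigma_w^2+N\sum_{l\in\mathbb Z}e^{-\tau l^2}.\tag{1}$$

Conditioning a Gaussian process with mean $\mu$ and covariance $\Sigma$ on readings $\mathbf y$ at points $X$ gives the mean and covariance

$$\mu+\Sigma(\cdot,X)\mathbf M^{-1}(\mathbf y-\mu(X)),\qquad \Sigma-\Sigma(\cdot,X)\mathbf M^{-1}\Sigma(X,\cdot),\tag{2}$$

where $\mathbf M=\Sigma(X,X)+\sigma_w^2\mathbf I$. We write $\hat z_k(\mathbf x)$ for the posterior mean given all readings through time $k$.

### B. Predictors With Finite Memory

*Definition 2.1:* A *$B$-bit predictor* has a state $\omega_k\in\{1,\dots,2^B\}$, with $\omega_0$ fixed, and is given by

$$\omega_k=F_k(\omega_{k-1},\mathbf q(k),\mathbf y_k),\qquad \check z_k(\mathbf x)=G_k(\omega_k,\mathbf x)$$

for arbitrary measurable maps $F_k$ and $G_k$. Consider the requirement

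$$\mathbb E\big(\check z_k(\mathbf x)-\hat z_k(\mathbf x)\big)^2\le\epsilon^2\quad\text{for every }k.\tag{3}$$

The predictor is *$\epsilon$-accurate* if (3) holds for every trajectory and every $\mathbf x\in\mathcal Q\times[k,\infty)$. It is *$\epsilon$-accurate on average* if (3) holds when $\mathbf x=(\mathbf s,k)$ and when $\mathbf s$ and all sampling positions are independent and uniform on $\mathcal Q$. The least possible values of $B$ are denoted by $B_{\rm wc}(\epsilon)$ and $B_{\rm av}(\epsilon)$, respectively.

Clearly $B_{\rm av}\le B_{\rm wc}$. The left side of (3) equals the excess of the mean square error of $\check z_k$ over that of $\hat z_k$. The average criterion therefore measures the excess of the generalization error used in [1, Sec. III-C].

## III. Memory Cost of Truncated Observations

We begin with a standard decay estimate, proved by the method of Combes and Thomas [11].

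*Lemma 3.1:* Let $\hat z_{k,\eta}$ be the posterior mean given the last $\eta$ sampling times. Then $\mathbb E(\hat z_k-\hat z_{k,\eta})^2=O(e^{-\Omega(\eta)})$, uniformly over trajectories and over $\mathbf x\in\mathcal Q\times[k,\infty)$. This expectation is also the difference of the two posterior variances.

*Proof:* Let $\mathbf E$ be diagonal, with entry $e^{\theta j}$ for a sample of age $j$. For a small constant $\theta>0$,

$$\|\mathbf E\mathbf C\mathbf E^{-1}-\mathbf C\|\le N\sum_l e^{-\tau l^2}(e^{\theta|l|}-1)\le\sigma_w^2/2.$$

Let $\mathbf k$ be the covariance between the readings and $z(\mathbf x)$. The prediction weights $\mathbf w=\mathbf C^{-1}\mathbf k$ then satisfy $\|\mathbf E\mathbf w\|\le2\sigma_w^{-2}\|\mathbf E\mathbf k\|=O(1)$. By (1), deleting the terms of age at least $\eta$ from $\mathbf w^T\mathbf y$ causes a mean square error of $O(e^{-2\theta\eta})$. Both claims follow because $\hat z_{k,\eta}$ is the conditional expectation of $\hat z_k$ given the retained readings. ∎

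Our upper bounds use two reductions. Put $\delta=\epsilon^2$.

1) *Runs.* Choose $\eta_0=O(L)$ so that the bound in Lemma 3.1 is at most $\delta^2$ for $\eta\ge\eta_0$. Start a fresh computation, called a run, every $\eta_0$ steps, and end it after $2\eta_0$ steps. At most two runs are active, and the older one answers queries. It has seen either all the data or at least the last $\eta_0$ steps.

2) *Rounding.* Clip the readings to $[-L,L]$, and round readings and positions to precision $\delta$, keeping the positions in $\mathcal Q$. By (1), (2), and Gaussian tail bounds, this changes the posterior of a run by $L^{O(1)}\delta$ in root mean square. Any number of size $L^{O(1)}$ is stored to precision $\delta$ in $(2+o(1))L/\log2$ bits.

Call a predictor *samplewise* if its output at time $k$ is a function of the positions and of one quantized value per reading. The quantizer of reading $l$ takes at most $2^{b_l}$ values, with $b_l=0$ for a discarded reading. It may depend on $k$ and on the positions.

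*Proposition 3.2:* Truncation with rounded samples is $\epsilon$-accurate with $O(L^2)$ bits. Conversely, on some trajectory, every $\epsilon$-accurate samplewise predictor has $\sum_l b_l=\Omega(L^2)$ for all large $k$.

*Proof:* See Appendix A. ∎

## IV. Optimal Use of Memory

*Theorem 4.1:* There are absolute constants $c_1,c_2>0$ with the following property. For all $N$, $\sigma_t$, $\sigma_w>0$, and $\mathcal Q$ as in Section II, and all sufficiently small $\epsilon$,

$$c_1(N\sigma_t)^{4/3}L^{5/3}\le B_{\rm av}(\epsilon)\le B_{\rm wc}(\epsilon)\le c_2(N\sigma_t)^{4/3}L^{5/3}.$$

Informally, the exponent comes from a balance. Given a block of $h$ sampling times, the earlier data affect the later field through about $L/h$ directions. Storing the block takes about $h$ numbers, and storing a covariance matrix on those directions takes about $(L/h)^2$. The sum is smallest at $h\approx L^{2/3}$, and each number takes about $L$ bits.

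### A. Upper Bound

Let

$$r=\lceil(3N^2L/\tau)^{1/3}\rceil,\qquad h=\lceil r^2/N\rceil.$$

Consider a block of samples at times $1,\dots,h$, at arbitrary positions. Let $\mu_0$ and $\kappa$ be the posterior mean and covariance given this block alone. Put $\mathcal P=\mathcal Q\times(-\infty,0]$ and $\mathcal F=\mathcal Q\times[h,\infty)$.

*Lemma 4.2:* For small $\epsilon$, there are $r_0<r$ *anchors* $\mathbf v_b\in\mathcal F$ and functions $\ell_b:\mathcal F\to[-1,1]$ with the following property. The operator $\mathcal If=\sum_b f(\mathbf v_b)\ell_b$ satisfies

$$|\kappa(\mathbf x,\cdot)-\mathcal I\kappa(\mathbf x,\cdot)|\le\delta\quad\text{on }\mathcal F,\ \text{for every }\mathbf x\in\mathcal P.$$

The anchors and functions depend only on the positions in the block.

*Proof:* Let $\Delta_j$ be the maximum of $|\det[\kappa(\mathbf x_a,\mathbf x'_b)]_{a,b\le j}|$ over $\mathbf x_a\in\mathcal P$ and $\mathbf x'_b\in\mathcal F$, with $\Delta_0=1$. The maximum exists because $\kappa$ is continuous and vanishes at infinity on $\mathcal P\times\mathcal F$.

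Put $n=Nh$. By the Schur complement formula, a minor of order $r$ is a determinant of order $n+r$ divided by the determinant of the block's covariance matrix. The denominator is at least $\sigma_w^{2n}$. The rows of the numerator correspond to the block and the $\mathbf x_a$, and its columns to the block and the $\mathbf x'_b$.

An entry whose column time exceeds its row time by $u\in\mathbb R$ is at most $(1+\sigma_w^2)e^{-\tau u^2}$. Along any permutation, the block times cancel, so these differences sum to at least $rh$. Their squares therefore sum to at least $r^2h^2/(n+r)$. Hence

$$\Delta_r\le(n+r)!\,e^{O(n)}\exp\Big(-\frac{\tau r^2h^2}{n+r}\Big)=e^{-(3+o(1))rL}\le\delta^r.$$

We now apply the maximal-volume argument of [12]. Let $r_0$ be the least integer with $\Delta_{r_0+1}\le\delta^{r_0+1}$, so that $\Delta_{r_0}\ge\delta^{r_0}$. Choose $\mathbf x_a$ and $\mathbf v_b$ attaining $\Delta_{r_0}$, and set

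$$[\ell_b(\mathbf x')]_b=[\kappa(\mathbf x_a,\mathbf v_b)]^{-1}[\kappa(\mathbf x_a,\mathbf x')]_a.$$

Cramer's rule gives $|\ell_b|\le1$. The interpolation error is, in absolute value, a minor of order $r_0+1$ divided by $\Delta_{r_0}$, so it is at most $\delta$. ∎

The resulting predictor is given in Table I. Anchors are recomputed from the stored block, using a fixed rule for ties.

**TABLE I. One run of the anchored predictor**

| Step | Operation |
|---|---|
| State | The last complete block, a buffer of later samples, a vector $\mathbf u\in\mathbb R^{r_0}$, and a matrix $\mathbf U\in\mathbb R^{r_0\times r_0}$, all rounded. |
| 1 | Append the new rounded samples to the buffer. |
| 2 | Form $\tilde\mu=\mu_0+\sum_b u_b\ell_b$ and $\tilde\Sigma=\kappa+\sum_{b,b'}U_{bb'}\,\ell_b\otimes\ell_{b'}$. If there is no block yet, use the prior. |
| 3 | Apply (2) to $(\tilde\mu,\tilde\Sigma)$ and the buffer. Answer queries with the result $(\mu',\Sigma')$. |
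| 4 | If the buffer holds $h$ sampling times, make it the new block and empty it. Store the values of $\mu'-\mu_0$ and $\Sigma'-\kappa$ at the new anchors as $\mathbf u$ and $\mathbf U$, using the new $\mu_0$ and $\kappa$. |

*Proposition 4.3:* For small $\epsilon$, this predictor is $\epsilon$-accurate and uses at most $134(N\sigma_t)^{4/3}L^{5/3}$ bits. It also returns the posterior variance to within $\epsilon$.

*Proof:* Let $(\mu,\Sigma)$ be the exact posterior for the rounded data of a run through the end of a block. Condition first on the block and then on the earlier samples $\mathbf x_a$, as in [1, Th. 3.1]. By (2),

$$\mu-\mu_0=\sum_a c_a\kappa(\mathbf x_a,\cdot),\qquad \Sigma-\kappa=\sum_{a,a'}c_{aa'}\,\kappa(\mathbf x_a,\cdot)\otimes\kappa(\mathbf x_{a'},\cdot).$$

The absolute values of the coefficients sum to $L^{O(1)}$. By Lemma 4.2, $\mathcal I$ and $\mathcal I\otimes\mathcal I$ reproduce these two differences on $\mathcal F$ with error $L^{O(1)}\delta$.

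Let $e_j$ be the uniform error of $(\tilde\mu,\tilde\Sigma)$ on $\mathcal F$ after $j$ blocks. While $e_j\le\epsilon$, the matrix inverted in Step 3 is within $Nh\epsilon\le\sigma_w^2/2$ of a matrix that is $\succeq\sigma_w^2\mathbf I$. Step 3 therefore multiplies errors by at most $L^{O(1)}$. Interpolation multiplies them by at most $r^2$, so $e_{j+1}\le L^{O(1)}(e_j+\delta)$.

A run has $O(L^{1/3})$ blocks. By induction, all errors are at most $e^{O(L^{1/3}\log L)}\delta=\epsilon^{2-o(1)}$. The two reductions of Section III now give the accuracy claims.

Each run stores at most $6Nh+r+r^2=(7+o(1))r^2$ numbers. Two runs take $(28+o(1))r^2L/\log 2$ bits, which gives the stated bound. ∎

### B. Lower Bound

We show that the state must encode a covariance matrix, and that this matrix depends on past positions in order $L^{2/3}$ independent directions. Put

$$P=\lceil N/2\rceil,\quad H=\tau PA^3,\quad J=PA^2,\quad m=P^2A^2,\quad M=\lceil A^{5/2}\rceil.$$

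Here $A$ is the largest integer with $18C_0H\le L$, and $C_0=7000$. Thus $A$ is of order $L^{1/3}$.

Consider the first $M$ sampling times. At time $M$, call a sample *recent* if its age is less than $J$, and *old* otherwise. Collect the positions in

$$\boldsymbol\xi=(\boldsymbol\xi_{\rm old},\boldsymbol\xi_{\rm new})\in\mathcal Q^{NM}\subset\mathbb R^d,\qquad d=2NM.$$

Let $\boldsymbol\Pi(\boldsymbol\xi)$ be the principal submatrix of $\mathbf C(\boldsymbol\xi)^{-1}$ on the recent samples. Its inverse is the covariance of the recent readings given the old ones. Regard $\boldsymbol\Pi$ as a vector with the Frobenius norm, and let $\mathbf D(\boldsymbol\xi)$ be its Jacobian with respect to $\boldsymbol\xi_{\rm old}$. By (1), the first and second derivatives of $\boldsymbol\Pi$ are bounded by $A^{O(1)}$ on all of $\mathbb R^d$.

The next three lemmas hold for small $\epsilon$. In the last two, $\boldsymbol\xi$ is uniform on $\mathcal Q^{NM}$.

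*Lemma 4.4:* There is an interior point $\boldsymbol\xi^0$ of $\mathcal Q^{NM}$ with $\mathrm{sv}_m(\mathbf D(\boldsymbol\xi^0))\ge e^{-71H}$.

*Proof:* See Appendix B. ∎

*Lemma 4.5:* Let $m'=\lceil m/2\rceil$ and $\varsigma=e^{-C_0H}$. With probability $1-o(1)$, we have $\mathrm{sv}_{m'}(\mathbf D(\boldsymbol\xi))\ge\varsigma$.

*Proof:* See Appendix C. ∎

*Lemma 4.6:* For any predictor that is $\epsilon$-accurate on average, there is a map $\widehat{\boldsymbol\Pi}$ such that

$$\Pr\Big(\|\widehat{\boldsymbol\Pi}(\omega_{M-J},\boldsymbol\xi_{\rm new})-\boldsymbol\Pi(\boldsymbol\xi)\|_F\le\epsilon^{1/3}\Big)\ge\frac12.$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 4.1:* The upper bound is Proposition 4.3. For the lower bound, fix a state $\omega$ and the recent positions. Let $\mathcal E$ be the set of $\boldsymbol\xi_{\rm old}$ for which

$$\mathrm{sv}_{m'}(\mathbf D)\ge\varsigma\quad\text{and}\quad\|\widehat{\boldsymbol\Pi}(\omega,\boldsymbol\xi_{\rm new})-\boldsymbol\Pi\|_F\le\epsilon^{1/3}.$$

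Let $d'$ be the dimension of $\boldsymbol\xi_{\rm old}$. Cover its domain by $e^{O(d)}\varsigma^{-2d'}$ cubes of side $\varsigma^2$. In a cube that meets $\mathcal E$, choose a point of $\mathcal E$, and let $V$ be the span of the top $m'$ right singular vectors of $\mathbf D$ there.

Within the cube, $\mathbf D$ varies by at most $A^{O(1)}\varsigma^2\le\varsigma/2$. Along segments parallel to $V$, the map $\boldsymbol\Pi$ therefore multiplies distances by at least $\varsigma/2$. So every slice of $\mathcal E$ in the cube parallel to $V$ has diameter at most $4\epsilon^{1/3}/\varsigma$. The projection of the cube on $V^\perp$ has diameter at most $\sqrt d\,\varsigma^2$.

By Fubini's theorem and summation over the cubes,

$$\Pr(\boldsymbol\xi_{\rm old}\in\mathcal E)\le e^{O(d\log d)}\big(4\epsilon^{1/3}/\varsigma^3\big)^{m'}\le e^{O(d\log d)}\big(4e^{-L/6}\big)^{m'}.$$

Now sum over the $2^B$ states and average over $\boldsymbol\xi_{\rm new}$. By Lemmas 4.5 and 4.6, the total is at least $1/2-o(1)$. Since $d\log d=o(mL)$,

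$$B\log2\ge(1-o(1))\frac{mL}{12}=(1-o(1))\frac{P^{4/3}L}{12}\Big(\frac{\sigma_t^2L}{9C_0}\Big)^{2/3}.$$

Finally, $P\ge N/2$. ∎

*Remark 4.7:* The theorem applies to an arbitrarily small disk inside $\mathcal Q$, with the same constants. A positive speed limit therefore does not lower the order of $B_{\rm wc}$.

### C. Agents Confined to Stations

*Theorem 4.8:* Fix a finite set of at least $N$ points of $\mathcal Q$. Let $B_{\rm st}(\epsilon)$ be defined like $B_{\rm wc}(\epsilon)$, but only for trajectories in this set. For small $\epsilon$,

$$\tfrac34N\sigma_tL^{3/2}\le B_{\rm st}(\epsilon)\le12N\sigma_tL^{3/2}.$$

*Proof:* See Appendix E. ∎

The proof of this upper bound also applies to any trajectory that is known in advance. The additional factor $L^{1/6}$ in Theorem 4.1 is thus the cost of remembering positions.

## V. Conclusion

For noisy squared exponential fields, the $\Theta(L^2)$ bits of truncation can be reduced to $\Theta(L^{5/3})$, and this order is optimal even for random trajectories. The results are asymptotic. The proofs give $c_1=10^{-5}$ and $c_2=134$, and the threshold on $\epsilon$ depends on the model and may be very small. We therefore do not claim that Table I outperforms truncation at ordinary precision, and we have not bounded the cost of computing its anchors. The sharp constant and the distributed setting remain open.

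## Appendix A: Proof of Proposition 3.2

The upper bound follows from Lemma 3.1 and rounding.

For the lower bound, and for Appendix B, define $\vartheta(u)=\sum_{k\in\mathbb Z}e^{-\tau(2k+u)^2}$. This function is positive, analytic, even, and 2-periodic. It is not 1-periodic, because

$$\int_0^2\vartheta(u)e^{-\mathrm i\pi u}du=\int_{\mathbb R}e^{-\tau u^2-\mathrm i\pi u}du\ne0.$$

For $\zeta=-e^{-2\tau u}$, completing the square gives

$$\sum_{l\text{ even}}e^{-\tau l^2}\zeta^l=e^{\tau u^2}\vartheta(u),\qquad\sum_{l\text{ odd}}e^{-\tau l^2}\zeta^l=-e^{\tau u^2}\vartheta(u+1).\tag{4}$$

Keep all agents at one point and predict the current value there. The averaged readings have a Toeplitz covariance $\mathbf T_k$ with symbol $S(\zeta)=\sigma_w^2/N+\sum_le^{-\tau l^2}\zeta^l$. Each reading of age $j\ge1$ has weight $-\sigma_w^2N^{-2}(\mathbf T_k^{-1})_{j0}$.

The symbol is analytic on $\mathbb C\setminus\{0\}$ and positive on the unit circle. By Wiener–Hopf factorization and convergence of finite sections [13], $(\mathbf T_k^{-1})_{j0}\to\psi_j$ as $k\to\infty$. Here $\psi(\zeta)=\sum_{j\ge0}\psi_j\zeta^j$ is analytic and has no zeros on a disk of radius greater than 1, and

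$$\psi(\zeta)\psi(1/\zeta)S(\zeta)=\psi(0).$$

This identity continues $\psi$ meromorphically to the plane.

The periodic function $\vartheta(u)-\vartheta(u+1)$ takes negative values. By (4), $S$ is therefore negative somewhere on the negative axis, and so it has a zero there. Hence $\psi$ is not entire. Expand $\psi_j$ over the poles of least modulus. The leading term is a power of $j$ times a nonzero combination of distinct geometric sequences of equal modulus. By invertibility of the Vandermonde matrix, there are constants $c$ and $j_0$ such that any $j_0$ consecutive large indices include one with $|\psi_j|\ge e^{-cj}$. Consequently, for large $k$, $\Omega(L)$ readings have weights $|w_l|\ge\sqrt\epsilon$.

Given the field, the readings are independent. They remain independent given their quantized values as well. The Gaussian distortion-rate bound [14] therefore gives

$$\epsilon^2\ge\sum_lw_l^2\sigma_w^24^{-b_l}.$$

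So $b_l=\Omega(L)$ for each of those $\Omega(L)$ readings. ∎

## Appendix B: Proof of Lemma 4.4

*Step 1: A rotating polygon.* Place the sample of age $j$ from agent $i\in\{0,\dots,N-1\}$ at the angle

$$\varphi_{ji}=\pi(j+2i)/N$$

on a circle of radius $\sqrt\beta$ in the interior of $\mathcal Q$. This defines $\boldsymbol\xi^0$. On the circle, the spatial covariance is

$$e^{-\beta(1-\cos\varphi)}=\sum_l\hat k_le^{\mathrm il\varphi},\qquad \hat k_l\sim\frac{(\beta/2)^{|l|}}{|l|!}\quad(\beta\to0).$$

For $0\le p<P$, define

$$\lambda_p^\pm=N\sum_{k\in\mathbb Z}(\pm1)^k\hat k_{p+kN},\qquad\rho_p=\lambda_p^-/\lambda_p^+.$$

Since $p<N/2$, the function $\rho_p$ is analytic at $\beta=0$, and $1-\rho_p\sim c_p\beta^{N-2p}$ with $c_p>0$. For small $\beta>0$, the $\rho_p$ are thus distinct, less than 1, close to 1, and satisfy $\partial_\beta\rho_p\ne0$.

The function $\chi(u)=\vartheta(u)/\vartheta(u+1)$ is analytic and nonconstant, with $\chi(1-u)=1/\chi(u)$. Hence, on a small interval on one side of $1/2$, we have $\chi<1$ and $\chi'\ne0$. Fix $\beta$, independently of $A$, so small that $\rho_p=\chi(u_p)$ for distinct points $u_p\in(0,1)$ in this interval.

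*Step 2: Geometric null vectors.* Temporarily let $j$ range over $\mathbb Z$. Summing over the agents shows that $\mathbf C$ multiplies the sequence $\zeta^je^{\mathrm ip\varphi_{ji}}$ by

$$S_p=\sigma_w^2+\lambda_p^+\sum_{l\text{ even}}e^{-\tau l^2}\zeta^l+\lambda_p^-\sum_{l\text{ odd}}e^{-\tau l^2}\zeta^l.$$

For $\zeta=-e^{-2\tau u}$, (4) gives

$$S_p=\sigma_w^2+e^{\tau u^2}f_p(u),\qquad f_p(u)=\lambda_p^+\vartheta(u+1)\big(\chi(u)-\rho_p\big).$$

The function $f_p$ is 2-periodic and has a simple zero at $u_p$. By the intermediate value theorem, for large integers $a$, $S_p$ vanishes at a point

$$u_{a,p}=2a+u_p+\delta_{a,p},\qquad\delta_{a,p}\sim-\frac{\sigma_w^2}{f_p'(u_p)}e^{-\tau(2a+u_p)^2}.\tag{5}$$

Put $\zeta_{a,p}=-e^{-2\tau u_{a,p}}$.

Let $\mathbf G=\sqrt\beta\,\partial_\beta\mathbf C$. Moving sample $l$ radially outward at unit speed changes $\mathbf C$ at the rate $\mathbf E_l\mathbf G+\mathbf G\mathbf E_l$, where $\mathbf E_l$ is the projection on coordinate $l$. The matrix $\mathbf G$ multiplies $\zeta_{a,p}^je^{\mathrm ip\varphi_{ji}}$ by

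$$g_{a,p}=\sqrt\beta\,e^{\tau u_{a,p}^2}(\partial_\beta f_p)(u_{a,p}).$$

Since $(\partial_\beta f_p)(u_p)=-\lambda_p^+\vartheta(u_p+1)\partial_\beta\rho_p\ne0$, we have $|g_{a,p}|=\Theta(e^{\tau u_{a,p}^2})$.

Return to $0\le j<M$, and let $\mathbf e_{a,p}$ be the restricted sequence, for $A<a\le4A$. In a row of age at least $J$, the terms omitted from the products with $\mathbf C$ and $\mathbf G$ total at most

$$O\Big(e^{-\tau J^2}\sum_{l\ge1}e^{-\tau l^2}|\zeta_{a,p}|^{-l}+|\zeta_{a,p}|^M\Big)=e^{-\Omega(A^{7/2})}.$$

Let $\boldsymbol\alpha_{a,p}$ be $\mathbf C\mathbf e_{a,p}$ with its old entries set to zero. Then $\|\boldsymbol\alpha_{a,p}\|=O(1)$. Since $S_p$ vanishes at $\zeta_{a,p}$,

$$\|\mathbf C^{-1}\boldsymbol\alpha_{a,p}-\mathbf e_{a,p}\|\le e^{-\Omega(A^{7/2})}.$$

*Step 3: The Jacobian.* Let $\nu=(a,p,b,p')$, where $A<a\le2A$, $3A<b\le4A$, and $0\le p,p'<P$. There are $m$ such indices. With the vectors $\boldsymbol\alpha$ held fixed, the quantity $\boldsymbol\alpha_{a,p}^T\mathbf C(\boldsymbol\xi)^{-1}\boldsymbol\alpha_{b,p'}$ is a linear functional of $\boldsymbol\Pi(\boldsymbol\xi)$ of norm $O(1)$.

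Differentiate it at $\boldsymbol\xi^0$ with respect to the radial position of sample $(j,i)$, where $J\le j<2J$. By Step 2, up to an error of $e^{-\Omega(A^{7/2})}$, the derivative is

$$-g_\nu w_\nu^je^{\mathrm i(p+p')\varphi_{ji}},\qquad g_\nu=g_{a,p}+g_{b,p'},\quad w_\nu=\zeta_{a,p}\zeta_{b,p'}.\tag{6}$$

The second term of $g_\nu$ dominates the first, so $|g_\nu|\ge1$. Also, $e^{-25\tau A}\le w_\nu<1$.

*Step 4: Separation of the nodes.* Divide the indices into classes according to $p+p'\in\{0,\dots,N-1\}$. Each class has at most $J$ members. Call $2(a+b)+u_p+u_{p'}$ the *center* of $\nu$. Distinct centers differ by at least a positive constant, so the corresponding nodes $w_\nu$ differ by at least $e^{-26\tau A}$.

Within a class, an index with a given center is determined by $(a,p)$, so there are at most $PA$ of them. Take two such indices. Their values of $2a+u_p$ differ by at least a positive constant. By (5), their values of $|\delta_{a,p}|$ differ by a factor $e^{\Omega(A)}$, and both exceed $e^{-17\tau A^2}$. Their values of $|\delta_{b,p'}|$ are $O(e^{-36\tau A^2})$. Their nodes thus differ by at least $e^{-18\tau A^2}$.

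Taking the product over the class of $\nu$, we obtain

$$\prod_{\nu'\ne\nu}|w_\nu-w_{\nu'}|\ge e^{-26\tau AJ-18\tau A^2PA}=e^{-44H}.\tag{7}$$

*Step 5: Conclusion.* Let $\mathbf v$ be a combination of the rows (6) with a unit coefficient vector $(c_\nu)$. Choose $\nu$ with $|c_\nu|\ge m^{-1/2}$. A discrete Fourier transform in $i$ isolates the class of $\nu$ and gives

$$\Big|\sum_{\nu'\text{ in the class}}c_{\nu'}g_{\nu'}w_{\nu'}^j\Big|\le\|\mathbf v\|,\qquad J\le j<2J.$$

Combine these sums using the coefficients of the polynomial $\prod_{\nu'\ne\nu}(X-w_{\nu'})$. Its degree is less than $J$, and the absolute values of its coefficients sum to at most $2^J$. Only the term $\nu$ survives, so (7) gives

$$2^J\|\mathbf v\|\ge|c_\nu g_\nu|\,w_\nu^Je^{-44H}\ge m^{-1/2}e^{-69H}.$$

Thus the $m$th singular value of the matrix (6) is at least $e^{-70H}$, which dominates the errors $e^{-\Omega(A^{7/2})}$. The matrix of exact derivatives is obtained from $\mathbf D(\boldsymbol\xi^0)$ by restricting to orthonormal radial directions and multiplying on the left by a matrix of norm $O(\sqrt m)$. The lemma follows. ∎

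## Appendix C: Proof of Lemma 4.5

The matrix $\mathbf D$ has $e^{O(m\log A)}$ minors of order $m$. By Lemma 4.4 and the Cauchy–Binet formula, one of them, $\Delta$, satisfies $|\Delta(\boldsymbol\xi^0)|\ge e^{-72mH}$.

Every entry of $(\det\mathbf C)^2\mathbf D$ is an entry of $-\operatorname{adj}(\mathbf C)(\partial\mathbf C)\operatorname{adj}(\mathbf C)$. Hence $(\det\mathbf C)^{2m}\Delta$ is entire on $\mathbb C^d$. For a boundary point $\boldsymbol\xi^1$ of $\mathcal Q^{NM}$, define

$$f(\lambda)=e^{-mH}\big[(\det\mathbf C)^{2m}\Delta\big]\big(\boldsymbol\xi^0+\lambda(\boldsymbol\xi^1-\boldsymbol\xi^0)\big).$$

For complex $|\lambda|\le R:=A^{1/5}$, the entries of $\mathbf C$ and of its first derivatives are at most $e^{O(R^2)}$. Expanding the determinants bounds the bracket by $e^{O(mM(R^2+\log A))}=e^{O(A^{4.9})}$. Since $mH$ is of order $A^5$, we have $|f|\le1$ on this disk. At real points, (1) gives $(\det\mathbf C)^{2m}=e^{\pm O(A^{4.5})}$. In particular, $-\log|f(0)|\le H':=74mH$.

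We now use the classical minimum-modulus argument [15]. By the Poisson–Jensen formula, $-\log|f|$ is a nonnegative harmonic function plus one nonnegative term

$$\log\frac{|R^2-\bar a\lambda|}{R|\lambda-a|}$$

for each zero $a$ in the disk. Evaluating at 0 shows that at most $H'/\log(R/2)$ zeros have $|a|\le2$.

All the other terms together form a nonnegative harmonic function on $|\lambda|<2$. By Harnack's inequality, it is at most $3H'$ on $[0,1]$. Remove from $[0,1]$ the points within $A^{-8}$ of a zero with $|a|\le2$. The removed set has length $O(A^{-3})$. On the rest of the interval,

$$-\log|f|\le3H'+H'\frac{\log(2RA^8)}{\log(R/2)}\le45H',$$

and so $|\Delta|\ge e^{-3330mH}$.

Write a uniform point of the convex body $\mathcal Q^{NM}$ in polar coordinates about $\boldsymbol\xi^0$. Given $\boldsymbol\xi^1$, the parameter $\lambda$ has density $d\lambda^{d-1}\le d$. The removed sets therefore have total probability $O(dA^{-3})=o(1)$.

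Finally, $|\Delta|\le\mathrm{sv}_1^{m'-1}\mathrm{sv}_{m'}^{m-m'+1}$, where $\mathrm{sv}_1\le A^{O(1)}$ and $m-m'+1\ge m/2$. It follows that $\mathrm{sv}_{m'}\ge e^{-7000H}$. ∎

## Appendix D: Proof of Lemma 4.6

For a recent sample at $(\mathbf q,t)$, average $\check z_t(\mathbf s,t)$ over the points $\mathbf s\in\mathcal Q$ within distance $\sqrt\epsilon$ of $\mathbf q$. By convexity, this set has area $\Omega(\epsilon)$. For each trajectory,

$$\mathbb E\big(\hat z_t(\mathbf s,t)-\hat z_t(\mathbf q,t)\big)^2\le\mathbb E\big(z(\mathbf s,t)-z(\mathbf q,t)\big)^2\le\|\mathbf s-\mathbf q\|^2.$$

By (3) and Jensen's inequality, the average estimates $\hat z_t(\mathbf q,t)$ with mean square error $O(\epsilon)$.

Let $n=NJ$, and let $\mathbf Y\in\mathbb R^n$ hold the recent readings in time order. Stack the $n$ estimates in a vector $\boldsymbol\Psi(\omega_{M-J},\boldsymbol\xi_{\rm new},\mathbf Y)$, and stack the exact values in $\mathbf Z$.

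Condition on $\boldsymbol\xi$ and the old readings. Then $\omega_{M-J}$ is fixed, and $\mathbf Y\sim\mathcal N(\bar{\mathbf y},\boldsymbol\Gamma)$, where $\boldsymbol\Gamma=\boldsymbol\Pi^{-1}$ obeys the bounds (1). Subtracting the conditional mean of the noise from each reading gives

$$\mathbf Z=\mathbf Y-\sigma_w^2\mathbf R(\mathbf Y-\bar{\mathbf y}).$$

Here, block row $\mathbf R_t$ is the last block row of the inverse of the leading submatrix of $\boldsymbol\Gamma$ through time $t$, padded with zeros. Its diagonal block satisfies $\mathbf R_{tt}\succeq\Lambda^{-1}\mathbf I$. The block Cholesky factorization of $\boldsymbol\Gamma^{-1}$ reads

$$\boldsymbol\Pi=\sum_t\mathbf R_t^T\mathbf R_{tt}^{-1}\mathbf R_t.\tag{8}$$

Since $\mathbb E\|\bar{\mathbf y}\|^2\le n$, Markov's inequality shows that the following two bounds hold together with probability at least $1/2$:

$$\|\bar{\mathbf y}\|^2\le4n,\qquad\mathbb E\big[\|\boldsymbol\Psi-\mathbf Z\|^2\,\big|\,\boldsymbol\xi,\text{old readings}\big]=O(n\epsilon).$$

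On this event, the density of the fixed law $\pi_0=\mathcal N(\mathbf0,\frac12\sigma_w^2\mathbf I)$ with respect to $\mathcal N(\bar{\mathbf y},\boldsymbol\Gamma)$ is at most

$$(2\Lambda/\sigma_w^2)^{n/2}e^{\|\bar{\mathbf y}\|^2/\sigma_w^2}=e^{O(n)}.$$

As functions of $\mathbf Y$, $\boldsymbol\Psi$ and $\mathbf Z$ are therefore within $e^{O(n)}\sqrt\epsilon$ of each other in $L^2(\pi_0)$.

Project $\boldsymbol\Psi$ onto the affine functions in $L^2(\pi_0)$, using zero if it is not square integrable. The linear part of the projection depends only on $(\omega_{M-J},\boldsymbol\xi_{\rm new})$. On the event above, it is within $e^{O(n)}\sqrt\epsilon$ of $\mathbf I-\sigma_w^2\mathbf R$. Substitute the resulting estimate of $\mathbf R$ in (8) to define $\widehat{\boldsymbol\Pi}$, again using zero if the expression is undefined. Because $n=O(L^{2/3})$, its error is $e^{O(n)}\sqrt\epsilon\le\epsilon^{1/3}$. ∎

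## Appendix E: Proof of Theorem 4.8

*Upper bound.* We use a banded form of the innovations algorithm [16]. Each run stores all its positions exactly, in $O(L)$ bits. Let $\mathbf C=\mathbf W\mathbf W^T$ be the Cholesky factorization in time order, so that $\|\mathbf W^{-1}\|\le1/\sigma_w$. The prediction is $(\mathbf W^{-1}\mathbf k)^T\mathbf a$, where $\mathbf a=\mathbf W^{-1}\mathbf y$.

Put $\eta=\lceil2\sigma_t\sqrt L\rceil$. Since $\mathbf W=\mathbf C\mathbf W^{-T}$ and $\mathbf W^{-1}$ is lower triangular, the entries of $\mathbf W$ at time lags of at least $\eta$ are $O(e^{-\tau\eta^2})=O(\delta)$. So are the entries of $\mathbf W^{-1}\mathbf k$ of age at least $\eta$.

Delete these entries, and compute $\mathbf a$ by forward substitution, rounding each new entry to precision $\delta$. This solves exactly a system whose matrix and right side are perturbed by $L^{O(1)}\delta$. The prediction error is therefore $L^{O(1)}\delta$. Only the last $N\eta$ entries of $\mathbf a$ need to be kept. Two runs take $(8/\log2+o(1))N\sigma_tL^{3/2}$ bits.

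*Lower bound.* Keep the agents at distinct stations, whose spatial covariance $\mathbf K_s$ is nonsingular. At time $\eta$, let $\mathbf Z$ hold the exact predictions at these stations for times $\eta,\dots,2\eta-1$. Its covariance is

$$(\mathbf H\otimes\mathbf K_s)\,\mathbf C^{-1}(\mathbf H\otimes\mathbf K_s)^T,\qquad\mathbf H=[e^{-\tau(i+j)^2}]_{0\le i,j<\eta}.$$

By the Vandermonde formula,

$$|\det\mathbf H|=\prod_ie^{-2\tau i^2}\prod_{i<j}(e^{-2\tau i}-e^{-2\tau j})=e^{-\tau\eta^3+O(\eta^2)}.$$

The state determines each of the $N\eta$ entries of $\mathbf Z$ with mean square error at most $\epsilon^2$. Since the Gaussian law maximizes entropy for a given variance [14],

$$B\log2\ge\tfrac12\log\det\operatorname{Cov}(\mathbf Z)+N\eta L=N\eta(L-\tau\eta^2)-O(\eta^2).$$

Taking $\eta=\lfloor\sqrt{L/(3\tau)}\rfloor$ gives $B\ge\big((2/3)^{3/2}/\log2-o(1)\big)N\sigma_tL^{3/2}$, and this constant exceeds $3/4$. ∎

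## References

[1] Y. Xu, J. Choi, and S. Oh, "Mobile sensor network navigation using Gaussian processes with truncated observations," *IEEE Trans. Robot.*, vol. 27, no. 6, 2011.

[2] L. Csató and M. Opper, "Sparse on-line Gaussian processes," *Neural Comput.*, vol. 14, no. 3, pp. 641–668, 2002.

[3] A. Koppel, H. Pradhan, and K. Rajawat, "Consistent online Gaussian process regression without the sample complexity bottleneck," arXiv:2004.11094, 2020.

[4] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. IEEE Int. Workshop Mach. Learn. Signal Process.*, 2014.

[5] M. Todescato, A. Carron, R. Carli, G. Pillonetto, and L. Schenato, "Efficient spatio-temporal Gaussian regression via Kalman filtering," arXiv:1705.01485, 2017.

[6] L. Bartels, A. Lahr, A. Carron, and M. N. Zeilinger, "Real-time online learning for model predictive control using a spatio-temporal Gaussian process approximation," arXiv:2603.17632, 2026.

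[7] S. Arora and C. J. Geoga, "Fast and accurate conditioning for large-scale Gaussian process prediction problems," arXiv:2605.02574, 2026.

[8] O. Kassi, B. Stankewitz, and B. Szabo, "Posterior contraction rates for banded approximations of Gaussian processes," arXiv:2611.16482, 2026.

[9] G. Zames and J. G. Owen, "A note on metric dimension and feedback in discrete time," *IEEE Trans. Automat. Control*, vol. 38, no. 4, pp. 664–667, 1993.

[10] C. Hutter, R. Gül, and H. Bölcskei, "Metric entropy limits on recurrent neural network learning of linear dynamical systems," arXiv:2105.02556, 2021.

[11] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, pp. 251–270, 1973.

[12] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, pp. 47–51, 2001.

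[13] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*. New York: Springer, 1999.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[15] B. Ya. Levin, *Lectures on Entire Functions*. Providence, RI: Amer. Math. Soc., 1996.

[16] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed. New York: Springer, 1991.
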